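# Minimax Regret of MmWave Codebook Selection with Known Gains and MCS Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A millimeter-wave (mmWave) transmitter choosing among $K$ codebooks trades beamforming gain against training time. Zhang, Basu, Shakkottai and Heath treat this choice as a bandit problem whose feedback is one of $M+1$ modulation and coding scheme (MCS) levels. We ask how far any algorithm can go if it also knows the physical layer, namely that each codebook applies a known gain to a common i.i.d. channel of unknown distribution. Let $\sigma(\ell)$ be the largest increase of the normalized rate across $\ell$ consecutive steps of the MCS table. For $K\ge2$ and horizon $T\ge 8M^2$, we construct a codebook family on which every algorithm has worst-case regret at least a constant times

$$\max_{1\le \ell\le M}\ \sigma(\ell)\min\{\sqrt{KT},\ \ell^{-1/3}T^{2/3}\},$$

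even when the throughput is strictly unimodal. A non-constructive upper bound matches this up to logarithmic factors, provided that the threshold gaps are comparable and the gain range is at most of the order of the table's span. In this setting, with many codebooks, knowing the gains multiplies the minimax regret by the Hölder-$1/3$ constant of the rate table, up to logarithms. This constant is never below $M^{-1/3}$.

**Keywords:** millimeter-wave, codebook optimization, multi-armed bandit, minimax regret, quantized feedback

## 1 INTRODUCTION

A codebook of narrow beams gives a stronger signal than a codebook of wide beams, but takes longer to sweep. Which is better depends on the channel distribution, so the choice has to be learned. Zhang et al. [17] learn it by Thompson Sampling (TS) on the observed MCS levels. When throughput is unimodal across codebooks, the coefficient of $\log T$ in their regret bound involves only the two neighbors of the best codebook.

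Their bounds contain unspecified problem-dependent constants, so they do not say what is achievable at a given horizon. Their algorithms are also model-free. Yet the physical model they use to motivate unimodality [17, Remark 5] says more: all codebooks see the same channel, up to a known gain. An MCS level observed with one codebook is then a quantized measurement for all the others. One might hope that this removes the cost of having many codebooks, or reduces it in proportion to the quantization step $1/M$.

We show that neither happens. **Our contributions are as follows.**

(1) **Lower bound.** For every table, $K\ge 2$ and $T\ge8M^2$, we prove the bound in the abstract for a suitable family of at most $K$ codebooks (Theorem 3). The instances satisfy both structural assumptions of [17]. They hide a rate improvement across many thresholds, so that its effects on the level probabilities nearly cancel.

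(2) **Matching upper bound.** With comparable threshold gaps and a gain range at most of the order of the table's span, the bound is attainable up to a factor $\log(2M)\log^2T$ (Theorem 5). The rates and the channel distribution are arbitrary.

(3) **A fixed family.** Suppose that all beamwidths are available, and that the table has $M\ge20$ equal rate steps and equal threshold gaps of at least $1/M$ nats. For $T\ge8M^2$, the minimax regret over all channel distributions is $M^{-1/3}T^{2/3}$ up to logarithms (Theorem 8).

## 2 SYSTEM MODEL

Signal strengths are measured on a natural logarithmic scale. The channel strengths $h(1),h(2),\dots$ are i.i.d. with an unknown distribution $F$ on $\mathbb R$. A *codebook family* consists of known gains $g_1<\dots<g_K$ and known effective coefficients $1\ge C_1>\dots>C_K>0$. Here $C_k$ is the fraction of a slot left for data after sweeping codebook $k$.

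Codebook $k$ produces the received signal strength (RSS)

$$\mathrm{rss}(t,k)=h(t)+g_k. \tag{1}$$

Thus the RSS is nondecreasing in $k$ in every slot, which is Assumption 2 of [17]. In [17, Remark 5], both the gain and the training time are inversely proportional to the beamwidth. This gives the *overhead law*

$$C_k=1-\alpha e^{g_k}\quad\text{for some }\alpha>0. \tag{2}$$

We impose (2) only where stated.

## 3 PROBLEM STATEMENT

### 3.1 RSS-MCS table

The table has thresholds $\tau_1<\dots<\tau_M$ and rates $0=r_0\le r_1\le\dots\le r_M=1$, with steps $w_m=r_m-r_{m-1}$. Put $\tau_0=-\infty$ and $\tau_{M+1}=\infty$. Codebook $k$ yields level $m$ when the channel lies in

$$E_{k,m}=[\tau_m-g_k,\ \tau_{m+1}-g_k).$$

For $\kappa\ge1$, the system is *$\kappa$-regular* if, for some $s>0$,

$$s\le\tau_{m+1}-\tau_m\le\kappa s\quad(1\le m<M),\qquad g_K-g_1\le\kappa Ms .$$

### 3.2 Reward and regret

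In slot $t$ the policy selects a codebook $I(t)$ and observes only its level. This is the channel information on which the algorithms of [17] update. Policies may be randomized and may know $T$. The mean rate and throughput of codebook $k$ are

$$q_k(F)=\sum_{m=1}^M w_m\,F[\tau_m-g_k,\infty),\qquad \mu_k=C_kq_k(F).$$

The regret is $R(T)=\mathbb E\sum_{t\le T}(\max_k\mu_k-\mu_{I(t)})$. Assumption 3 of [17] asks that $(\mu_k)$ be unimodal.

### 3.3 Complexity of a table

For integers $1\le\ell\le M$, let $\sigma(\ell)=\max_m(r_{m+\ell}-r_m)$. Define

$$\Psi=\max_{1\le\ell\le M}\sigma(\ell)\min\{\sqrt{KT},\ \ell^{-1/3}T^{2/3}\},\qquad H=\max_{i<j}\frac{r_j-r_i}{(j-i)^{1/3}} .$$

Then $M^{-1/3}\le H\le1$, and $\Psi=HT^{2/3}$ when $K\ge T^{1/3}$. Taking $\ell=M$ shows that $\Psi\ge\sqrt T$ when $T\ge M^2$.

**Remark 1 (Model-free benchmark).** If (1) is replaced by Assumption 2 of [17] alone, the minimax regret is $\Theta(\min\{\sqrt{KT},T^{2/3}\})$ for every table. This is essentially the posted-price rate of [9]. For the lower bound, use only levels $0$ and $M$ and apply the case $M=1$ of Theorem 3. For the upper bound, keep the narrowest codebook for each value of $\lceil T^{1/3}C_k\rceil$, and run a policy with $O(\sqrt{nT})$ regret on $n$ arms [2]. With many codebooks, $H$ therefore measures the benefit of knowing the gains.

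## 4 LOWER BOUNDS AND REGRET GUARANTEES

### 4.1 Notations and a testing lemma

We write $X\lesssim Y$ if $X$ is at most $Y$ times a fixed polynomial in $\kappa$. For probability vectors we use the standard inequalities

$$\sum_m\left(\sqrt{p_m}-\sqrt{p'_m}\right)^2\le \mathrm{KL}(p,p')\le\sum_m\frac{(p_m-p'_m)^2}{p'_m}. \tag{3}$$

The next lemma is the usual change-of-measure argument [3].

**Lemma 2.** *Let $n\ge2$, let $F_0,\dots,F_n$ be channel distributions, and let $A_1,\dots,A_n$ be disjoint sets of codebooks. Suppose that for each $i\ge1$:*

- *every codebook outside $A_i$ has the same level distribution under $F_0$ and $F_i$, and is suboptimal by at least $\Delta$ under $F_i$;*
- *for every codebook in $A_i$, the level distributions $p$ under $F_0$ and $p'$ under $F_i$ satisfy $\mathrm{KL}(p,p')\le n/(8T)$.*

*Then every policy has $R(T)\ge\Delta T/4$ under some $F_i$ with $i\ge1$.*

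*Proof.* Let $N_i$ count the selections in $A_i$, and choose $i$ with $\mathbb E_0N_i\le T/n$. By the chain rule, the divergence between the two laws of the history is at most $1/8$. Pinsker's inequality gives $\mathbb E_iN_i\le T/n+T/4\le3T/4$. ∎

### 4.2 Lower bound for every table

**Theorem 3.** *Fix a table whose threshold gaps are at least $s>0$. Let $K\ge2$ and $T\ge8M^2$. There is a family of at most $K$ codebooks, with gains in $[0,s)$, such that every policy has*

$$R(T)\ge\Psi/400$$

*for some $F$ under which the throughput is strictly unimodal. If $\sigma(1)\le2s$, the family can be chosen to satisfy (2).*

*Proof.* Let $\ell$ attain the maximum in $\Psi$. Let $\mathcal J$ be a set of $\ell$ consecutive indices with $\sum_{m\in\mathcal J}w_m=\sigma(\ell)$. Define

$$\varphi_m=\left(1-\frac{\operatorname{dist}(m,\mathcal J)}{\ell}\right)_+,\qquad W=\sum_{m=1}^Mw_m\varphi_m .$$

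Then $\sigma(\ell)\le W\le\min\{1,2\ell\sigma(1)\}$.

*Step 1: a curve of level distributions.* For $1\le m<M$, put $p_m=1/(8\ell)$ if $\varphi_m+\varphi_{m+1}>0$, and $p_m=0$ otherwise. Fewer than $3\ell$ of these are nonzero. Put $p_M=1/4$ and give the remaining mass, at least $3/8$, to level $0$.

For $0\le u\le\bar u:=1/(16\ell)$, define $p(u)$ by its tail probabilities

$$S_m(u)=\sum_{i\ge m}p_i+u\varphi_m\qquad(1\le m\le M).$$

For $1\le m<M$ we have $p_m(u)=p_m+u(\varphi_m-\varphi_{m+1})$, with $|\varphi_m-\varphi_{m+1}|\le1/\ell$. Each such probability is either identically zero or at least $1/(16\ell)$. Also $p_0(u),p_M(u)\ge1/4$. By (3),

$$\mathrm{KL}(p(u),p(u'))\le(u-u')^2\left(3\ell\cdot\frac{16\ell}{\ell^2}+4+4\right)=56(u-u')^2. \tag{4}$$

The mean rate of $p(u)$ is $q(u)=q(0)+uW$, and $q(0)\ge1/4$.

*Step 2: one channel realizes many points of the curve.* Take any gains $0\le g_1<\dots<g_n<s$ and any parameters $0\le u_1\le\dots\le u_n\le\bar u$. The shifted thresholds are ordered as

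$$\tau_1-g_n<\dots<\tau_1-g_1<\tau_2-g_n<\dots<\tau_M-g_1 .$$

Assign the value $S_m(u_k)\in[0,1]$ to the point $\tau_m-g_k$. Since $\bar u\varphi_{m+1}\le p_m$, we have $S_{m+1}(\bar u)\le S_m(0)$, so the values are nonincreasing along this list. They are therefore the tail probabilities of a discrete distribution $F$. Under $F$, codebook $k$ has level distribution $p(u_k)$.

*Step 3: the hard instances.* Set

$$n=\min\{K,\lfloor(T/\ell^2)^{1/3}\rfloor\}\ge2,\qquad\delta=\frac1{16}\sqrt{n/T}.$$

Then $n\delta\le\bar u$. Let $F_0$ correspond to $u_k=(k-1)\delta$, and fix the coefficients

$$C_k=\frac{q(0)}{2q((k-1)\delta)}\in[2/5,1/2].$$

They are strictly decreasing, and all throughputs are equal under $F_0$.

Obtain $F_i$ by increasing $u_i$ alone by $\delta/2$. Codebook $i$ is then better than every other by at least $\Delta=W\delta/5$. By (4), its divergence is at most $14\delta^2\le n/(8T)$. Lemma 2 gives, for some $i$,

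$$R(T)\ge\frac{\sigma(\ell)\sqrt{nT}}{320}\ge\frac{\sqrt{2/3}}{320}\,\Psi>\frac{\Psi}{400}.$$

Here we used $\lfloor x\rfloor\ge2x/3$ for $x\ge2$.

To make $F_i$ strictly unimodal, add $\eta(n-|k-i|)/C_k$ to each $u_k$. This is admissible for small $\eta>0$, and it adds $\eta W(n-|k-i|)$ to $\mu_k$. At a fixed horizon the regret is continuous in $\eta$, so the bound persists.

*Step 4: the overhead law.* So far the gains were arbitrary in $[0,s)$. If $\sigma(1)\le2s$, choose $g_k=\log(2(1-C_k))$. These gains are increasing and satisfy (2) with $\alpha=1/2$. Moreover,

$$1\le 2(1-C_k)\le1+4\bar uW\le1+\sigma(1)/2,$$

so $0\le g_k<s$. ∎

**Remark 4.** In these instances every gap is at least $\Psi/(100T)$. By Pinsker's inequality, the logarithmic term of [17, Theorem 11] is then $O(T\log T/\Psi)$. For a fixed table and $K\ge T^{1/3}$, this is $O(T^{1/3}\log T)$, while the regret is $\Omega(T^{2/3})$. So the additive term in a bound of that form dominates on these instances, for any algorithm.

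### 4.3 Matching upper bound

**Theorem 5.** *For every $\kappa$-regular system and $T\ge8M^2$, there is a policy such that, for all $F$,*

$$R(T)\lesssim\Psi\,\log(2M)\log^2T .$$

Rescale so that $s=1$. A *cell* is an interval $[i,i+1)$, $i\in\mathbb Z$, that meets $[\tau_1-g_K,\tau_M-g_1]$. There are at most $4\kappa M$ cells. The *window* of codebook $k$ is $[\tau_1-g_k,\tau_M-g_k)$, and $U$ is the union of the windows.

An *envelope* assigns to each cell $c$ a number $B(c)\ge1/M$, with $\sum_cB(c)\le60\kappa^2$. It defines the convex class

$$\mathcal F_B=\{F:\ F(c\cap U)\le B(c)\text{ for every cell }c\}.$$

The main step bounds the underestimation of one codebook by the information gathered from all of them.

**Lemma 6.** *In the setting of Theorem 5, let $K\le T$ and $\bar F\in\mathcal F_B$. Let $\mathcal A$ be a set of codebooks with weights $\lambda_k\ge T^{-2}$ of sum at most one. Put*

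$$D(F)=\sum_{k\in\mathcal A}\lambda_k\sum_{m=0}^M\left(\sqrt{F(E_{k,m})}-\sqrt{\bar F(E_{k,m})}\right)^2 .$$

*There are nonnegative numbers $V(k)$ and $\Gamma$ such that*

$$q_k(F)-q_k(\bar F)\le V(k)+\Gamma D(F)\qquad\text{for all }k\in\mathcal A,\ F\in\mathcal F_B,$$

*and*

$$\sum_{k\in\mathcal A}\lambda_kV(k)\lesssim\frac{\Psi\log(2M)\log^2T}{T},\qquad\Gamma\lesssim\Psi\log(2M)\log T .$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.* For each value of $\lceil TC_k\rceil$, keep only the codebook of largest gain. This costs at most $1/T$ per slot, so we may assume $K\le T$.

*Step 1: learning an envelope.* If $M=1$, then $U$ is empty and we take $B\equiv1$. Otherwise, cover the gains by at most $2\kappa+1$ intervals of length $M-1$. From each interval take the codebooks of smallest and largest gain as *references*. Windows have length at least $M-1$, so the reference windows cover $U$.

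Select each reference $\lceil16M\log T\rceil$ times. This takes $\lesssim M\log T\le\Psi\log T$ slots; if it exhausts the horizon, we are done. For a bounded level interval $E$ of a reference, let $\hat F(E)$ be its empirical frequency. By the multiplicative Chernoff bound,

$$F(E)\le2\hat F(E)+1/M$$

except with probability $T^{-2}$.

Let $B(c)$ be $1/M$ plus the sum of these right-hand sides over all such $E$ meeting $c$. Each $E$ meets at most $\kappa+2$ cells, so

$$\sum_cB(c)\le4\kappa+3(\kappa+2)(4\kappa+2)\le60\kappa^2 .$$

We have $F\in\mathcal F_B$ except with probability $(4\kappa+2)M/T^2$. It remains to find, for each envelope, a policy with the claimed regret on $\mathcal F_B$.

*Step 2: reduction to a prior.* There are finitely many deterministic policies of horizon $T$. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on $\mathcal F_B$. We use TS for that prior, following [5, 12].

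Let $k^*$ be the optimal codebook, with ties broken by index. Conditionally on the history before slot $t$, put

$$\lambda_k=\mathbb P_t(k^*=k),\qquad\bar F=\mathbb E_tF,\qquad F^k=\mathbb E_t[F\mid k^*=k].$$

By convexity, $\bar F,F^k\in\mathcal F_B$. TS draws its codebook from $\lambda$, and its conditional regret is

$$\sum_k\lambda_kC_k\left(q_k(F^k)-q_k(\bar F)\right).$$

Let $\mathcal A=\{k:\lambda_k\ge T^{-2}\}$. The other codebooks contribute at most $1/T$. By Lemma 6, the conditional regret is at most

$$\frac1T+\sum_{k\in\mathcal A}\lambda_kV(k)+\Gamma\sum_{k\in\mathcal A}\lambda_kD(F^k). \tag{5}$$

Write $p_l(F)$ for the level distribution of codebook $l$. The conditional mutual information between $k^*$ and the slot's action and observation is

$$\sum_{k,l}\lambda_k\lambda_l\,\mathrm{KL}\left(p_l(F^k),p_l(\bar F)\right)\ge\sum_{k\in\mathcal A}\lambda_kD(F^k),$$

by (3). In expectation these informations sum to at most $\log K\le\log T$. Summing (5) over $t$ proves the theorem. ∎

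**Remark 7 (Finer feedback).** Unquantized RSS reveals $h(t)$ under (1). Selecting the empirically best codebook then has regret $O(\sqrt T)$, because the empirical distribution function has expected uniform error $O(t^{-1/2})$. A finite refinement of the feedback only adds thresholds with $w_m=0$, which leaves $\sigma(1)$ unchanged. By Theorem 3, the worst-case regret remains at least $\sigma(1)T^{2/3}/400$ for large $T$ and $K\ge T^{1/3}$.

### 4.4 The family of all beamwidths

The family in Theorem 3 has closely spaced gains chosen for the proof. For a uniform table, the same rate holds without choosing a family. Index all beamwidths by the fraction $x\in(0,1)$ of the slot spent on training. By (2), codebook $x$ has coefficient $1-x$ and gain $\log x$, after absorbing a constant into $h$. Regret is measured against the supremum over $x$.

**Theorem 8.** *Let $M\ge20$, $r_m=m/M$, $\tau_m=ms$ with $s\ge1/M$, and $T\ge8M^2$. With all beamwidths available, the minimax regret over all $F$ is $\Omega(M^{-1/3}T^{2/3})$ and at most $M^{-1/3}T^{2/3}(\log T)^{O(1)}$, with absolute constants.*

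*Proof.* Restricting $x$ to multiples of $1/T$ costs at most $1/T$ per slot. The resulting system is $(\log T)$-regular, so Theorem 5 gives the upper bound.

For the lower bound, let $\ell=\lfloor M/20\rfloor$ and $y=\lceil M/2\rceil$. Let $Y$ be an integer random variable with probabilities $\pi_m\propto(\ell-|m-y|)_+^2$. Its mean is $y$, and the normalizing sum is at least $2\ell^3/3$. Define $x_0$, $A$ and $f$ by

$$x_0e^s=\frac1{1+(1-e^{-s})y}\le\frac45,\qquad A=\frac{(1-x_0)y}{M}\ge\frac1{10},\qquad f(g)=\frac{A}{1-x_0e^g}.$$

Where $x_0e^g<1$, the function $f$ is increasing and convex, with $f(0)=y/M$ and $f(s)=(y+1)/M$. Let $\Theta\in(0,s]$ be independent of $Y$, with distribution function $u(\theta)=M(f(\theta)-f(0))$. Let $F_0$ be the law of

$$h=s(Y+1)-\Theta-\log x_0 .$$

Write $x=x_0e^{\nu s+\theta}$ with $\nu\in\mathbb Z$ and *phase* $\theta\in[0,s)$. The observed level is $Y+\mathbf 1\{\Theta\le\theta\}+\nu$, clipped to $[0,M]$.

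If $\nu\ge-(y-\ell+1)$, there is no clipping from below. The mean rate is then at most $f(\theta)+\nu/M\le f(\theta+\nu s)$, by convexity. For smaller $\nu$, the rate is at most $2\ell/M\le A$. So every throughput under $F_0$ is at most $A$, with equality when $\nu=0$.

Put $n=\lceil(48T/\ell^2)^{1/3}\rceil$. Split the phases with $1/4\le u(\theta)<3/4$ into $n$ half-open intervals of $\Theta$-probability $\delta=1/(2n)$. Let $A_i$ consist of the codebooks with phase in interval $i$. Obtain $F_i$ by moving the mass of that interval to its left endpoint. Only codebooks in $A_i$ are affected, and one of them now has throughput at least $A+\delta/(5M)$.

Before shifting and clipping, the observation has probabilities $(1-u)\pi_m+u\pi_{m-1}$. On $A_i$, the parameter $u$ stays in $[1/4,3/4]$ and changes by at most $\delta$. By (3) and data processing, the divergence is at most

$$4\delta^2\sum_m\frac{(\pi_m-\pi_{m-1})^2}{\pi_m+\pi_{m-1}}\le8\delta^2\sum_m(\sqrt{\pi_m}-\sqrt{\pi_{m-1}})^2\le\frac{24\delta^2}{\ell^2}\le\frac n{8T}.$$

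Lemma 2 gives $R(T)\ge T/(40nM)$. The claim follows from $n\le5(T/\ell^2)^{1/3}$ and $\ell\ge M/40$. ∎

## 5 EVALUATION ON RATE TABLES

**Power-law tables.** If $r_m=(m/M)^\beta$ with $0<\beta\le1$, then $\sigma(\ell)=(\ell/M)^\beta$ and $H=M^{-\min\{\beta,1/3\}}$. For $\beta<1/3$, the hardest instances with many codebooks sit at the largest single step. For $\beta>1/3$, they spread over the whole table.

**IEEE 802.11ad.** The table printed in [17, Section 5.1] has $M=20$ and threshold gaps between 1 and 10 dB. Thus $s\approx0.23$ and $\sigma(1)\approx0.138$, so Theorem 3 holds with the overhead law (2). The maximum defining $H$ is attained between levels 1 and 20:

$$H=\frac{8085-27.5}{8085\cdot19^{1/3}}\approx0.373 .$$

This is within 1.5% of the smallest possible value, $20^{-1/3}\approx0.368$. These numbers compare the complexity measure only. Our upper and lower bounds are too far apart to predict a numerical speed-up at $M=20$.

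## 6 RELATED WORK

**(1) Beamwidth and codebook selection.** The trade-off behind (2) was analyzed in [14], and the bandit formulation is from [17]. Shared channel models have been used in bandit algorithms for link adaptation [13] and beam alignment [10]. We are not aware of an earlier minimax bound that depends on the shape of the MCS table.

**(2) Multinomial and structured bandits.** Instance-dependent guarantees are known for multinomial TS [4, 11], unimodal bandits [7, 15] and monotone success probabilities [8]. The monotone case was recently revisited in [16]. In these models, no known shift relates the outcomes of different arms.

**(3) Pricing and contracts.** The case $M=1$ is posted pricing, whose $T^{2/3}$ rate is due to Kleinberg and Leighton [9]. The same exponent holds for linear contracts [18]. We borrow from [9] the idea of a flat reward curve with one hidden improvement. Applied at a single threshold of a uniform table, it gives only order $T^{2/3}/M$. The cancellation in (4) gains the further factor $M^{2/3}$.

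**(4) Proof techniques.** The information argument is due to Russo and Van Roy [12], and its combination with minimax duality follows [5]. Harmonic sums such as (7) are standard for feedback graphs [1], and chaining under partial feedback appears in [6]. Lemma 6 adds a chaining argument that moves individual thresholds between codebooks whose quantizers are not aligned.

## 7 CONCLUSIONS

For regular systems and $T\ge8M^2$, the minimax regret of codebook selection with known gains, in the worst case over codebook families, is $\Psi$ up to logarithms. Assuming unimodal throughput does not lower this order. With many codebooks, exact knowledge of the gains improves on model-free learning by at most order $M^{1/3}$. Our upper bound does not supply an efficient algorithm. Finding one, and removing the logarithms and the regularity condition, remain open.

## APPENDIX A: PROOF OF LEMMA 6

A *point* is a pair $z=(k,m)$ with $k\in\mathcal A$ and $1\le m\le M$. It has position $\xi(z)=\tau_m-g_k$, weight $\lambda(z)=\lambda_k$ and step $w(z)=w_m$. We write $z\in c$ if its position lies in cell $c$. Each codebook has at most one point in each cell. Put

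$$a(z)=F[\xi(z),\infty)-\bar F[\xi(z),\infty),$$

so that $q_k(F)-q_k(\bar F)=\sum_mw_ma(k,m)$.

We bound $a$ by alternating two moves at growing scales. One passes to a nearby point on the left, possibly of another codebook, and is controlled by monotonicity of tails. The other averages over consecutive points of one codebook, and is controlled by that codebook's feedback.

### A.1 Averaging within a codebook

Let $J=\lfloor\log_2M\rfloor$. For $0\le j\le J$, partition $\{1,\dots,M\}$ into consecutive blocks of size $2^j$, merging any remainder into the last block. These partitions are nested, and their block sizes lie in $[2^j,2^{j+1})$.

Let $P_j$ average a function of points over the scale-$j$ block within the same codebook. Thus $P_0$ is the identity. Set $P_{J+1}=0$ and $\rho_j=|a-P_{j+1}a|$.

We claim that there are numbers $B_j(c)\ge1/M$, independent of $F$, and $D_j(c)\ge0$ such that

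$$\sum_{z\in c}\lambda(z)\rho_j(z)^2\le4B_j(c)D_j(c),\qquad\sum_cB_j(c)\lesssim2^j,\qquad\sum_cD_j(c)\lesssim2^jD(F). \tag{6}$$

For $j<J$, let $\mathcal N_j(c)$ be the union of the cells within distance $\kappa2^{j+2}$ of $c$. Let $B_j(c)$ be the sum of $B$ over those cells. Let $D_j(c)$ be the part of $D(F)$ contributed by intervals $E_{k,m}\subseteq\mathcal N_j(c)$.

For $z\in c$ we have $\rho_j(z)\le\sum_E|F(E)-\bar F(E)|$, where $E$ runs over the level intervals of its codebook between the ends of its scale-$(j+1)$ block. These are disjoint subsets of $U\cap\mathcal N_j(c)$. Since $F,\bar F\in\mathcal F_B$, Cauchy–Schwarz gives

$$\rho_j(z)^2\le4B_j(c)\sum_E\left(\sqrt{F(E)}-\sqrt{\bar F(E)}\right)^2 .$$

This proves the first bound in (6). The other two hold because each cell or interval lies in $\mathcal N_j(c)$ for $\lesssim2^j$ cells $c$.

For $j=J$, take $B_J(c)=1$ and $D_J(c)=D(F)$. The same Cauchy–Schwarz bound applies with $E$ running over all $M+1$ level intervals, and there are $\lesssim2^J$ cells.

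### A.2 Moving between codebooks

Set

$$n_j=\min\{K,\lceil(T/4^j)^{1/3}\rceil\},\qquad\gamma_j=\frac1{\sqrt{n_jT}\,\log T}.$$

Let $\beta_j=0$ if $n_j=K$, and $\beta_j=1/n_j$ otherwise. Starting from $V_{J+1}=0$, we make the following definitions for $j=J,J-1,\dots,0$. None of them depends on $F$.

**Groups.** If $n_j=K$, each point forms its own group. Otherwise, for each cell $c$, divide $[0,\bar F(c)]$ into $n_j$ equal intervals (one interval if $\bar F(c)=0$). Two points of $c$ share a group if both of the following hold:

- their values of $\bar F(c\cap(-\infty,\xi(z)))$ lie in the same interval;
- when $j<J$, they have the same value of $\lfloor(J+1)\log V_{j+1}(z)\rfloor$.

The second condition prevents a move from increasing the cost of later scales by much.

**Left averages.** Order each group by position, breaking ties arbitrarily. The *prefix* of $z$ consists of $z$ and the earlier points of its group. Let $\Lambda_j(z)$ be its total weight, and let $L_j$ be the operator taking the $\lambda$-weighted average over the prefix.

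**Costs.** For $z\in c$, put

$$v_j(z)=\frac{\gamma_jB_j(c)}{\Lambda_j(z)},\qquad V_j=P_j(v_j+L_jV_{j+1}).$$

Since $T^{-2}\le\Lambda_j\le1$ and $1/M\le B_j\lesssim1$, we have $T^{-3}\le v_j\lesssim T^2$. Hence $T^{-3}\le V_j\lesssim(J+1)T^2$ for $j\le J$. Each cell therefore contains $\lesssim n_j\log^2T$ groups. Within a group, comparison with $\int dx/x$ gives $\sum\lambda(z)/\Lambda_j(z)\le1+2\log T$. Thus

$$\sum_{z\in c}\frac{\lambda(z)}{\Lambda_j(z)}\lesssim n_j\log^3T . \tag{7}$$

### A.3 Combining the moves

If $z'$ is in the prefix of $z\in c$, then

$$a(z)\le a(z')+\bar F[\xi(z'),\xi(z))\le(P_{j+1}a)(z')+\rho_j(z')+\beta_j\bar F(c).$$

By Cauchy–Schwarz and (6),

$$(L_j\rho_j)(z)\le2\sqrt{B_j(c)D_j(c)/\Lambda_j(z)}\le v_j(z)+D_j(c)/\gamma_j .$$

For $z\in c$, put $e_j(z)=\beta_j\bar F(c)+D_j(c)/\gamma_j$. Averaging over the prefix gives

$$a\le e_j+v_j+L_jP_{j+1}a .$$

Let $Q_j=P_0L_0P_1\cdots L_{j-1}P_j$. All these operators preserve inequalities, and $V_0=\sum_jQ_jv_j$. Iterating yields

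$$a\le V_0+\sum_{j=0}^JQ_je_j . \tag{8}$$

### A.4 Bounding the two terms

Write $\sigma_j=\sigma(2^j)$.

**The term $V_0$.** The second grouping condition gives $L_jV_{j+1}\le\exp(1/(J+1))\,V_{j+1}$. Nesting of the blocks gives $P_jV_{j+1}=V_{j+1}$. It follows that $V_0\le3\sum_jP_jv_j$.

The operator $P_j$ is self-adjoint for the weights $\lambda$, and $P_jw\le2\sigma_j/2^j$. By (6) and (7),

$$\sum_z\lambda(z)w(z)V_0(z)\lesssim\sum_j\frac{\sigma_j}{2^j}\sum_z\lambda(z)v_j(z)\lesssim\sum_j\sigma_j\gamma_jn_j\log^3T=\log^2T\sum_j\sigma_j\sqrt{\frac{n_j}T}. \tag{9}$$

**The terms $Q_je_j$.** View $Q_j$ as the transition matrix of a random walk on points. Its last move is uniform on at least $2^j$ points of one codebook. It therefore ends in any given cell with probability at most $2^{-j}$.

Its total displacement is at most $\sum_{i<j}(1+\kappa2^{i+2})\le5\kappa2^j$. For a fixed codebook $k$, the starting points that can reach a given cell thus lie among at most $12\kappa2^j$ consecutive indices. Their steps sum to $\lesssim\sigma_j$. Since $e_j$ is constant on each cell, (6) gives

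$$\sum_mw_m(Q_je_j)(k,m)\lesssim\frac{\sigma_j}{2^j}\sum_c\left(\beta_j\bar F(c)+\frac{D_j(c)}{\gamma_j}\right)\lesssim\frac{\sigma_j\beta_j}{2^j}+\frac{\sigma_j}{\gamma_j}D(F). \tag{10}$$

**Conclusion.** The choice of $n_j$ ensures that

$$\frac{\beta_j}{2^j}\le\sqrt{\frac{n_j}T},\qquad\sigma_j\sqrt{n_jT}\le\sqrt2\,\Psi .$$

Multiply (8) at $(k,m)$ by $w_m$ and sum over $m$. Let $V(k)$ be $\sum_mw_mV_0(k,m)$ plus the first terms on the right of (10), summed over $j$ with their implied constants. Let $\Gamma$ be the total coefficient of $D(F)$. There are $J+1\lesssim\log(2M)$ scales, so (9) and (10) give

$$\sum_k\lambda_kV(k)\lesssim\frac{\Psi\log(2M)\log^2T}T,\qquad\Gamma\lesssim\Psi\log(2M)\log T .\qquad∎$$
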